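# Limits of Ellipsoidal Safe Screening for Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Fang and Kasai screen KL-penalized Unbalanced Optimal Transport (UOT) with an axis-parallel ellipse, and suggest that tighter bounds could gain orders of magnitude. This paper studies how much any ellipsoid can gain. We take $n$ masses of order $1/n$ on a $d$-dimensional grid, the quadratic cost and a fixed penalty. We ask for the largest duality gap at which an ellipsoid removes a prescribed fraction of the plan, provided that it contains a fixed-ratio copy of the near-optimal dual points, as gap-based regions do. The answer is $\Theta(1/n)$, which a ball already attains.

If only the fixed points of the Shifting Projection must be covered, a phase transition appears. The critical gap is $\Theta(1)$ for $d\le2$. It tends to zero for $d\ge3$, even with $o(n)$ additional half-spaces shared by all entries. It is $\Theta(\log^{-4}n)$ for $d=3$ when the optimal potentials are regular. It is $\Theta(1/n)$ for $d\ge4$ when the two histograms coincide and the prescribed fraction is close to one.

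## 1 INTRODUCTION

Unbalanced optimal transport compares two histograms by penalizing the marginals of a transport plan. The plan has $n^2$ entries, yet some optimal plan has only $O(n)$ nonzero ones. Chapel et al. [2] wrote UOT as a Lasso-like problem. This makes it a candidate for *Safe Screening* [3], which encloses the dual optimum in a simple region and deletes every variable whose constraint is slack throughout that region.

Su, Fang and Kasai [1] developed this approach. Their method has three parts: the *Shifting Projection*, the *Gap-Ellipse* region, and the *Cruciform Two-hyperPlane* (CTP) cut. They observe that the bounds behind their ellipse are loose, and they expect screening to be especially useful on large problems. An ellipsoid with off-diagonal terms could follow the dual constraints much more closely than theirs, and would still give a closed-form test. How early could the best ellipsoid screen?

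Earlier work constructs particular regions [4, 5, 6], including non-diagonal ellipsoids for other problems [7, 8]. It also gives upper bounds on the time needed to identify the support [9]. For UOT, a priori support bounds and finite identification appear in [10]. We know of no earlier impossibility result that covers all ellipsoids.

Our results concern the KL penalty with a fixed weight, masses of order $1/n$, and the *admissible* regions of Definition 2. **Table 1** gives an overview.

- For every bounded cost matrix, no admissible ellipsoid screens a constant fraction of the plan before the gap is $O(1/n)$. On grids with $d\ge3$, adding CTP does not change this for gaps below a constant (**Section 3.2**).
- On grids, restricting the iterates to fixed points of the Shifting Projection raises this gap by a factor of order $n$ when $d\le2$. For $d\ge3$, no bounded number of ellipsoids with $o(n)$ shared half-spaces screens a constant fraction at a constant gap (**Section 3.3**).
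- In the critical dimension $d=3$, we determine the order $\log^{-4}n$ for regular instances. For $d\ge4$, the whole gain can disappear (**Section 3.3**).

**Table 1:** Order of the largest gap at which a fixed fraction $\rho\in(0,1)$ of a grid instance can be screened. $^*$Among gaps below a constant. $^\dagger$Regular instances. $^\ddagger$Equal histograms, with $\rho$ close to $1$ if $d=4$.

| Region | Near-optimal points covered | $d\le2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Ball, or best ellipsoid | all | $1/n$ | $1/n$ | $1/n$ |
| Best ellipsoid with CTP$^*$ | all | not treated | $1/n$ | $1/n$ |
| Best ellipsoid | fixed points | $1$ | $\log^{-4}n$ $^\dagger$ | $1/n$ $^\ddagger$ |
| $2n$ half-spaces | fixed points | $1$ | $1$ | $1$ |

## 2 PRELIMINARIES

An entry of the plan is $p=(u,v)$, with row $u$ and column $v$. Dual vectors are $\theta=(\alpha,\beta)\in\mathbb R^{2n}$. The index matrix $X$ has columns $x_p$, where $x_p^T\theta=\alpha_u+\beta_v$. The symbols $C,O(\cdot),\lesssim,\asymp$ involve constants depending only on the fixed parameters $d,\kappa,\lambda,\omega$ below, and on the target fraction $\rho$ when there is one.

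### 2.1 Unbalanced Optimal Transport and Its Dual

Let $y=(a,b)$ collect the two histograms. Throughout, we assume
$$\frac1{\kappa n}\le y_i\le\frac\kappa n,\qquad 0\le c_p\le\kappa .$$
We divide the objective of [1] by $\lambda$ and omit its smoothing constant. The primal and dual objectives are then
$$P(t)=c^Tt+\lambda^{-1}\mathrm{KL}(Xt\,|\,y),\qquad D(\theta)=\lambda^{-1}\sum_i y_i(1-e^{-\lambda\theta_i}).$$
The constraints are $t\ge0$ and $s_p(\theta):=c_p-x_p^T\theta\ge0$.

Let $\hat t,\hat\theta$ be optimal, and put $\hat s_p=s_p(\hat\theta)$ and $\hat r=X\hat t$. The KKT conditions give $\hat t_p\hat s_p=0$ and $\hat r_i=y_ie^{-\lambda\hat\theta_i}$.

A region $\mathcal R\ni\hat\theta$ *screens* $p$ if $s_p>0$ on $\mathcal R$. We write $\operatorname{ratio}(\mathcal R)$ for the fraction of entries it screens.

In a *grid instance*, both rows and columns are indexed by the cell centers $\mathbb G$ of the uniform grid on $\Omega=[0,1]^d$. There are $N=2^J$ cells per side, $n=N^d$, and $c_{uv}=|u-v|^2/2$. We take $\kappa\ge d$.

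### 2.2 Shifting Projection and Near-optimal Points

Define $\beta^c_u=\min_v(c_{uv}-\beta_v)$ and $\alpha^c_v=\min_u(c_{uv}-\alpha_u)$. The Shifting Projection of [1] is
$$(\alpha,\beta)\mapsto\tfrac12(\alpha+\beta^c,\ \beta+\alpha^c).$$
Its *fixed points* are the pairs with $\alpha=\beta^c$ and $\beta=\alpha^c$. Any feasible pair is dominated coordinatewise by the fixed point $(\beta^c,\beta^{cc})$, which costs $O(n^2)$ operations to compute. In particular, $\hat\theta$ is a fixed point.

For $0<\varepsilon\le1$, let
$$\mathcal L_\varepsilon=\{\theta\text{ feasible}:D(\hat\theta)-D(\theta)\le\varepsilon\},\qquad \mathcal K_\varepsilon=\{\theta\in\mathcal L_\varepsilon:\theta\text{ is a fixed point}\}.$$

**Lemma 1 (Basic Estimates).**

(a) Every $\theta\in\mathcal K_\varepsilon$ has $\|\theta\|_\infty\lesssim1$. Hence $\hat r_i\asymp1/n$.

(b) Every $\theta\in\mathcal L_\varepsilon$ has $\|\theta-\hat\theta\|_2^2\lesssim n\varepsilon$ and $\sum_p\hat t_ps_p(\theta)\le\varepsilon$.

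(c) For some constant $C_1\ge2$, every feasible $\theta$ with $\|\theta-\hat\theta\|_\infty\le1$ and $\|\theta-\hat\theta\|_1\le n\varepsilon/C_1$ lies in $\mathcal L_\varepsilon$.

(d) If $P(t)-P(\hat t)\le\varepsilon$, then $\sum_pt_p\hat s_p\le\varepsilon$ and $\|Xt-\hat r\|_1\lesssim\sqrt\varepsilon$.

## 3 LIMITS OF UOT SAFE SCREENING

This section first specifies the regions under study and bounds their screening power by a covariance. We then apply this bound to $\mathcal L_\varepsilon$ and to $\mathcal K_\varepsilon$. All proofs are in Appendix B.

### 3.1 Admissible Regions

A tiny ball around the unknown $\hat\theta$ is safe, so any lower bound must express that the rule knows $\hat\theta$ only up to the gap. Fix $\omega\in(0,1/2]$.

**Definition 2 (Admissible Region and Critical Gap).** Let $\mathcal F$ be $\mathcal L_\varepsilon$ or $\mathcal K_\varepsilon$. A region $\mathcal R\ni\hat\theta$ is *$\mathcal F$-admissible* if
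$$(1-\omega)\tilde\theta+\omega\mathcal F\subseteq\mathcal R$$
for some *anchor* $\tilde\theta\in\mathcal F$. The *critical gap* $\varepsilon_{\mathcal L}(\rho)$ is the supremum of the $\varepsilon\le1$ for which some $\mathcal L_\varepsilon$-admissible ellipsoid has ratio at least $\rho$. We define $\varepsilon_{\mathcal K}(\rho)$ likewise.

The ellipsoid may have any center and orientation, and may depend on the whole instance. The definition includes three kinds of region.

1. Every convex set containing $\mathcal F$ is admissible.
2. The Gap ball and the Gap-Ellipse have the form $(\theta-\tilde\theta)^TL(\theta-\tilde\theta)\le2\varepsilon$, with $\varepsilon=P(t)-D(\tilde\theta)$ and $L\preceq-\nabla^2D(\hat\theta)=\lambda\operatorname{Diag}(\hat r)$. They contain a ball of radius $\gtrsim\sqrt{n\varepsilon}$ around $\tilde\theta$. By Lemma 1(b), they are $\mathcal L_\varepsilon$-admissible when $\omega$ is a small enough constant.
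3. Suppose a rule translates a symmetric convex set $E$ to the iterate, and is safe for every iterate $\tilde\theta\in\mathcal F$. Then $\mathcal F-\hat\theta\subseteq E$, so $\omega(\mathcal F-\tilde\theta)\subseteq E$. For such rules, **safety forces admissibility**.

Cutting by nonnegative combinations of the dual constraints, as dome tests do, preserves admissibility. A region has *type $(k,h)$* if it is an intersection of $k\ge1$ ellipsoids and $h$ half-spaces.

For a random vector $Y$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the square roots of its covariance eigenvalues, and put $T_r(Y)=\sum_{i>r}\sigma_i$.

**Lemma 3 (Covariance Bound).** Let $\mathcal R$ have type $(k,h)$, and let $\Theta$ be a random point of $\mathcal R$ with mean $\bar\theta$. For each $p$ in a set $S$, let $\mathcal H_p\ni\bar\theta$ be an intersection of finitely many half-spaces, possibly none, such that $s_p\ge0$ on $\mathcal R\cap\mathcal H_p$. Then there are vectors $x'_p\in x_p+\operatorname{span}(\text{normals of }\mathcal H_p)$ with
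$$T_{k+h}\big((x_p'^T\Theta)_{p\in S}\big)\le\Big(k\sum_{p\in S}s_p(\bar\theta)^2\Big)^{1/2}.$$

For one centered ellipsoid, this is the usual nuclear-norm lower bound on the factorization norm $\gamma_2$ [11]. The version here allows one-sided tests, arbitrary centers and cuts.

### 3.2 Regions Covering All Near-optimal Points

**Theorem 4 (The Ball Has Optimal Order).** For any costs in $[0,\kappa]$, every $\mathcal L_\varepsilon$-admissible region of type $(k,h)$ satisfies
$$\operatorname{ratio}(\mathcal R)\le C\sqrt{\frac{k}{n\varepsilon}}+\frac hn .$$
On grid instances, $\varepsilon_{\mathcal L}(\rho)\asymp1/n$ for each $\rho\in(0,1)$ and all large $n$. A ball attains this order.

CTP needs a separate argument because its cuts depend on the entry. Let $I_p$ be the set of entries sharing a row or a column with $p$. Given a plan $t\ge0$, CTP intersects the region for $p$ with
$$\mathcal H_p=\Big\{\theta:\ \sum_{l\in I_p}t_ls_l(\theta)\ge0,\quad\sum_{l\notin I_p}t_ls_l(\theta)\ge0\Big\}.$$

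**Theorem 5 (Limit of CTP).** Consider grid instances with $d\ge3$, and fix $\rho\in(0,1)$. There is a constant $C_*$ such that the following holds for $C_*/n\le\varepsilon\le1/C_*$. If $\mathcal E$ is an $\mathcal L_\varepsilon$-admissible ellipsoid and $P(t)-P(\hat t)\le\varepsilon$, then fewer than $\rho n^2$ entries $p$ are screened by $\mathcal E\cap\mathcal H_p$.

The plan may be dense or sparse, and may come from any solver.

### 3.3 Fixed Points and the Critical Dimension

The proof of Theorem 4 lowers scattered coordinates of $\hat\theta$. Passing to fixed points removes these perturbations. On a grid, a fixed point satisfies $\beta_v=|v|^2/2-f_\beta(v)$, where
$$f_\beta(z)=\max_{u\in\mathbb G}\big(u\cdot z-|u|^2/2+\alpha_u\big)$$
is convex with subgradients in $\Omega$. We define $f_\alpha$ symmetrically.

An ellipsoid can exploit this convexity. From dimension three on, it cannot do so at a constant gap.

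**Theorem 6 (Obstruction for $d\ge3$).** Consider a grid instance with $d\ge3$ and $\varepsilon\ge CN^{-1/4}$. Let $\mathcal R$ be $\mathcal K_\varepsilon$-admissible of type $(k,h)$, with $r:=k+h+1\le n$. Then
$$\operatorname{ratio}(\mathcal R)\lesssim\frac{k}{\varepsilon^2\Lambda^2}+\sqrt{\frac rn},\qquad
\Lambda=\begin{cases}\log(2n/r),&d=3,\\ N^{(d-3)/2},&d\ge4.\end{cases}$$
In particular, the ratio tends to zero if $\varepsilon$ and $k$ are fixed and $h=o(n)$.

**Definition 7 (Regular Instance).** A grid instance is *regular* if each of $f_{\hat\alpha},f_{\hat\beta}$ is within $\log^{-5}n$ on $\mathbb G$ of some $f_0\in C^2(\Omega)$ with
$$\kappa^{-1}I\preceq\nabla^2f_0\preceq\kappa I,\qquad\nabla f_0(\Omega)\subseteq\Omega.$$

For example, $a=b$ gives $\hat\theta=0$ and is regular with $f_0=|z|^2/2$.

**Theorem 8 (Phase Transition).** Fix $\rho\in(0,1)$. Grid instances with large $n$ satisfy the following.

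1. If $d\le2$, then $\varepsilon_{\mathcal K}(\rho)\asymp1$.
2. If $d=3$, then $\varepsilon_{\mathcal K}(\rho)\lesssim1/\log n$. For regular instances, $\varepsilon_{\mathcal K}(\rho)\asymp\log^{-4}n$.
3. If $d\ge4$, then $1/n\lesssim\varepsilon_{\mathcal K}(\rho)\lesssim n^{-1/(4d)}$. If $a=b$, then $\varepsilon_{\mathcal K}(\rho)\asymp1/n$. For $d=4$, this last claim requires $\rho\ge\rho_0$, where $\rho_0<1$ depends only on $\omega$.

The ellipsoids attaining these rates are explicit. They are centered at an arbitrary iterate in $\mathcal K_\varepsilon$, and their shape does not involve $\hat\theta$.

Dimension three arises as follows. A convex kink has $L^2$ size $R^{-3/2}$ at frequency $R$, while passing from $L^2$ to point values costs $R^{d/2}$. This spectral decay is familiar from ReLU features [13, 14]. Widths of convex functions in $L^1$ were determined in [15].

The closest analytic result is that of Schölpple and Steinwart [12]. They decide, up to limiting cases, which smoothness spaces fit in a Hilbert space of bounded functions. Here $d=3$ is such a limiting case, and the hard functions must also be feasible, near-optimal discrete potentials.

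**Proposition 9 (Diagonal Ellipses and Boxes).**

(a) An axis-parallel $\mathcal K_\varepsilon$-admissible ellipsoid centered at its anchor screens only $O(\varepsilon^{-2})$ entries.

(b) On a grid, for any $\tilde\theta\in\mathcal K_\varepsilon$, the $2n$ half-spaces $\theta_i\le\tilde\theta_i+C\varepsilon^{1/(d+2)}$ contain $\mathcal K_\varepsilon$. For large $n$, they reach any fixed ratio $\rho<1$ at a gap independent of $n$.

Part (a) shows that ellipsoids centered at the iterate need off-diagonal terms to achieve the gains of Theorem 8. Part (b) shows that the condition $h=o(n)$ in Theorem 6 cannot be weakened to $h=O(n)$.

## 4 CONCLUSION

For comparable masses on a grid, no admissible ellipsoid covering all near-optimal points improves the critical gap of the ball by more than a constant. Restricting to fixed points of the Shifting Projection gains a factor of order $n$ for $d\le2$, and of order $n/\log^4n$ for regular instances with $d=3$. For $d\ge4$ it can gain only a constant. Coordinatewise bounds on fixed points avoid this obstruction in every fixed dimension.

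## A Notations

We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. The number $T_r(Y)$ is the nuclear distance from the operator $w\mapsto w^T(Y-\mathbb EY)\in L^2$ to the operators of rank at most $r$. Standard singular value inequalities give three properties.

- **(T1)** If $\operatorname{Cov}Y'$ has rank at most $j$, then $T_{r+j}(Y+Y')\le T_r(Y)$.
- **(T2)** If $Y'\in[-\nu,\nu]^m$, then $|T_r(Y+Y')-T_r(Y)|\le m\nu$.
- **(T3)** $T_r$ is monotone in the covariance. It does not increase when coordinates are multiplied by numbers in $[0,1]$.

For $1\le j\le M/2$, the indicator of a uniformly random $j$-subset of an $M$-set has covariance
$$\sigma^2\big(I-\tfrac1M\mathbf 1\mathbf 1^T\big),\qquad\sigma^2=\frac{j(M-j)}{M(M-1)}\ge\frac j{2M}.\tag{1}$$

In each covariance argument we choose a random $\theta'\in\mathcal F$ and set $\Theta=(1-\omega)\tilde\theta+\omega\theta'$. This point is feasible and lies in the admissible region. For a set $U$ of columns, $\Theta_U$ denotes the corresponding column coordinates.

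## B PROOFS

### B.1 Proof of Lemma 1

Since $0$ is feasible, every $\theta\in\mathcal L_\varepsilon$ satisfies
$$-\lambda\le\lambda D(\theta)\le2\kappa-\kappa^{-1}e^{-\lambda\max\alpha}.$$
Thus $\max\alpha\ge-C$, and likewise $\max\beta\ge-C$. Feasibility gives $\max\alpha+\max\beta\le\kappa$, so all coordinates of $\theta$ are at most $C$. At a fixed point, $\alpha$ and $\beta$ each oscillate by at most $\kappa$. This proves (a).

Let $\psi(x)=e^{-x}-1+x$. The KKT conditions give
$$D(\hat\theta)-D(\theta)=\sum_p\hat t_ps_p(\theta)+\lambda^{-1}\sum_i\hat r_i\,\psi\big(\lambda(\theta_i-\hat\theta_i)\big),\tag{2}$$
$$P(t)-P(\hat t)=\sum_pt_p\hat s_p+\lambda^{-1}\mathrm{KL}(Xt\,|\,\hat r).$$
Part (b) follows because $\psi(x)\gtrsim x^2$ for $x\le C$. Part (c) holds because the partial derivatives of $D$ are $O(1/n)$ within sup-distance $1$ of $\hat\theta$. Part (d) follows from $\mathrm{KL}(r|\hat r)\ge\sum_i(\sqrt{r_i}-\sqrt{\hat r_i})^2$ and Cauchy–Schwarz. ∎

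### B.2 Proof of Lemma 3

Let $Z=\Theta-\bar\theta$ have covariance $\Sigma$. We may assume $\Sigma\ne0$. Write the ellipsoids as
$$\{\bar\theta+w:\ w^TA_jw+l_j^Tw\le\tau_j\},\qquad A_j\succ0.$$
Taking expectations at $w=Z$ gives $0<\operatorname{tr}(A_j\Sigma)\le\tau_j$. Hence $A=\sum_jA_j/\tau_j$ satisfies $\operatorname{tr}(A\Sigma)\le k$.

Let $V$ be the span of the $l_j$ and the normals of the $h$ half-spaces. Let $V_p$ be the span of the normals of $\mathcal H_p$. If $w\perp V+V_p$ and $w^TAw\le1$, then $\bar\theta\pm w\in\mathcal R\cap\mathcal H_p$. Therefore
$$|x_p^Tw|\le s_p(\bar\theta)\,\|A^{1/2}w\|_2\qquad\text{for all }w\perp V+V_p.$$

By Hahn–Banach, there is a vector $\gamma_p$ with $\|\gamma_p\|_2\le s_p(\bar\theta)$ and $x_p-A^{1/2}\gamma_p\in V+V_p$. Choose $x'_p\in x_p+V_p$ with $x'_p-A^{1/2}\gamma_p\in V$, and let $G$ have rows $\gamma_p^T$.

The vector $(x_p'^TZ)_p-GA^{1/2}Z$ has covariance of rank at most $\dim V\le k+h$. By (T1), the quantity to be bounded is at most
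$$\|GA^{1/2}\Sigma^{1/2}\|_*\le\|G\|_F\sqrt{\operatorname{tr}(A\Sigma)}\le\Big(k\sum_{p\in S}s_p(\bar\theta)^2\Big)^{1/2}.\qquad∎$$

We often use a single row. If $\mathcal R$ screens $(u,v)$ for all $v\in U$, removing the common row coordinate by (T1) gives
$$T_{k+h+1}(\Theta_U)\le\Big(k\sum_{v\in U}s_{uv}(\bar\theta)^2\Big)^{1/2}.\tag{3}$$
When $\mathcal F=\mathcal K_\varepsilon$, the right side is $O(\sqrt{k|U|})$ by Lemma 1(a).

### B.3 Proof of Theorem 4

**The ratio bound.** The claim is trivial unless $n\varepsilon\ge C_1k$, so assume this. Obtain $\theta'$ from $\hat\theta$ by subtracting $1$ on a uniformly random set of $\lfloor n\varepsilon/C_1\rfloor$ columns. Then $\theta'\in\mathcal L_\varepsilon$ by Lemma 1(c).

Let $U_u$ be the set of screened columns in row $u$. By (1) and (3),
$$\sqrt\varepsilon\,(|U_u|-k-h-2)\lesssim\Big(k\sum_vs_{uv}(\bar\theta)^2\Big)^{1/2}.$$
Since $\mathcal L_\varepsilon$ is convex, it contains $\bar\theta$. Lemma 1 then gives $\sum_ps_p(\bar\theta)^2\lesssim n^2$. Sum over $u$, apply Cauchy–Schwarz, and divide by $n^2\sqrt\varepsilon$. The term $(k+2)/n$ is absorbed by $C\sqrt{k/(n\varepsilon)}$.

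**Most slacks are bounded below.** On a grid,
$$\hat s_{uv'}+\hat s_{u'v}-\hat s_{uv}-\hat s_{u'v'}=(u-u')\cdot(v-v').\tag{4}$$
Let $\pi$ be the fraction of entries with $\hat s_p\le\delta$, and draw $u,u',v,v'$ independently and uniformly. By Cauchy–Schwarz twice, all four slacks in (4) are at most $\delta$ with probability at least $\pi^4$. In that event, $|(u-u')\cdot(v-v')|\le2\delta$.

This last inequality requires either $|u_1-u_1'|\le\sqrt\delta$, or that $v_1$ lie in an interval of length $4\sqrt\delta$ determined by the other coordinates. Hence $\pi^4\le6\sqrt\delta+2/N$.

Fix $\delta=\delta(\rho,d)>0$ so that, for large $n$, at least $\rho n^2$ entries have $\hat s_{uv}>\delta$ and $u,v\in\Omega_\delta:=[\delta,1-\delta]^d$. We obtain the following criterion.

> **(S)** A safe region has ratio at least $\rho$ if all its points satisfy $\theta_i\le\hat\theta_i+\delta/2$ at all rows and columns in $\Omega_\delta$.

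A ball of radius $C\sqrt{n\varepsilon}$ around any $\tilde\theta\in\mathcal L_\varepsilon$ contains $\mathcal L_\varepsilon$. It satisfies (S) when $n\varepsilon$ is a small constant. This proves the theorem, and also shows $\varepsilon_{\mathcal K}(\rho)\gtrsim1/n$. ∎

### B.4 Proof of Theorem 5

We choose a large constant $K$ first and $C_*$ afterwards. Implicit constants in this proof depend on neither. Let $\ell$ be the smallest integer power of two with $\ell\ge\max(1/N,\sqrt{K\varepsilon})$. Split the rows, and separately the columns, into $M=\ell^{-d}$ cubical blocks of side $\ell$. Since $d\ge3$,
$$\varepsilon M\ge2^{-d}\min\big(C_*,\,K^{-d/2}C_*^{1/2}\big).\tag{5}$$

**The plan is concentrated on few pairs of blocks.** Join a row block to a column block if some entry between them has $\hat s_{uv}\le\ell^2$. By (4), any two such entries satisfy
$$|u-u'|^2+|v-v'|^2\le|(u+v)-(u'+v')|^2+4\ell^2 .$$
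This is Minty's parametrization [16]. Each cube of side $\ell$ for $u+v$ thus accounts for $O(1)$ edges, so the graph has $O(M)$ edges.

Delete all edges at the $O(M/K)$ blocks of degree greater than $K$. By Lemma 1(a) and (d), the mass of $t$ outside the remaining edges is at most
$$\varepsilon/\ell^2+O(1/K+\sqrt\varepsilon)=O(1/K+\sqrt\varepsilon).$$

Call a column $v$ *good* if its mass is at least $\hat r_v/2$, at least half of its mass lies on remaining edges, and $|\tilde\beta_v-\hat\beta_v|\le1$. By the last bound and Lemma 1, all but $O(n/K+n\sqrt\varepsilon)$ columns are good. A good column receives at least a fraction $1/(2K)$ of its mass from one adjacent row block, which we call $Q(v)$.

**Selecting entries.** Suppose at least $\rho n^2$ entries are screened. Only $O(n\varepsilon)$ rows have $|\tilde\alpha_u-\hat\alpha_u|>1$. For large $K$ and $C_*$, some other row $u$ therefore has at least $\rho n/2$ screened good columns. These meet at least $\rho M/2$ blocks. Choose one of these columns in each such block.

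A row block equals $Q(v)$ for at most $K$ chosen columns. We can thus keep a set $U$ of
$$m\ge\rho M/(2K)-1$$
columns whose blocks $Q(v)$ are distinct and do not contain $u$.

**Applying the covariance bound.** Let $B\in\{0,1\}^{2M}$ indicate a uniformly random set of $\lfloor\varepsilon M/C_1\rfloor$ blocks. Subtract $1$ from $\hat\theta$ on those blocks to obtain $\theta'\in\mathcal L_\varepsilon$. The mean $\bar\theta$ is feasible, so it lies in every $\mathcal H_p$. Moreover, $s_{uv}(\bar\theta)\lesssim1$ for $v\in U$.

Apply Lemma 3 to the entries $(u,v)$, $v\in U$. Modulo the three fixed vectors $e_u$, $Xt$ and $\sum_jt_{uj}x_{uj}$, each $x'_{uv}$ has the form
$$(1-\mu_v)e_v-\mu_v\pi_v,\qquad\mu_v\in\mathbb R.$$
Here $e_u,e_v$ are the row and column unit vectors, and $\pi_v$ is the probability vector on rows proportional to $(t_{iv})_{i\ne u}$. It gives $Q(v)$ weight at least $1/(2K)$.

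Divide this vector by $|1-\mu_v|+|\mu_v|\ge1$ and sum its coordinates within blocks. This produces an $m\times2M$ matrix $F$ whose rows have $\ell_1$-norm one. Lemma 3, (T1) and (T3) give $T_4(FB)\lesssim\sqrt m$.

Row $v$ of $F$ has an entry of modulus at least $1/(4K)$, either at the block of $v$ or at $Q(v)$. These entries lie in distinct columns of $F$, so $\|F\|_*\ge m/(4K)$. The five largest singular values of $F$ sum to at most $\sqrt5\|F\|_F\le\sqrt{5m}$. By (1), which costs one further rank,
$$\sqrt\varepsilon\,\Big(\frac m{4K}-\sqrt{5m}\Big)\lesssim T_4(FB)\lesssim\sqrt m .$$
Hence $\varepsilon m\lesssim K^2$, and so $\varepsilon M\lesssim K^3$. This contradicts (5) for large $C_*$. ∎

### B.5 Proof of Theorem 6

The hard potentials are built from random paraboloid caps. For $0<\ell\le1$, put
$$\phi_\varrho(z)=\tfrac12(\varrho^2-|z|^2)_+,\qquad g(z)=\sum_{j\in\mathbb Z^d}\phi_{\varrho_j}(z-\zeta-2\ell j).$$
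The shift $\zeta$ is uniform on $[0,2\ell)^d$, the radii $\varrho_j$ are uniform on $[\ell/2,\ell]$, and all are independent.

The caps do not overlap. Thus $0\le g\le\ell^2/2$, and $g$ is $\ell$-Lipschitz. Also, $g+|z|^2/2$ is convex, being the supremum of $|z|^2/2$ and affine functions. Averaging over radii is a device from discrepancy theory [17].

**Lemma 10 (Spectrum of Random Caps).** Let $d\ge3$, $1\le r\le n$ and $\ell\ge CN^{-1/2}$. For every $U\subseteq\mathbb G$ with $|U|\ge C\sqrt{rn}$,
$$T_r(g|_U)\gtrsim\sqrt\ell\,\Lambda\,|U|/\sqrt n .$$

*Proof.* We use two formulas from [18, Chapter IV]. The Fourier transform of $(1-|z|^2)_+$ is $\pi^{-1}|\xi|^{-d/2-1}J_{d/2+1}(2\pi|\xi|)$. Also, as $x\to\infty$,
$$J_\nu(x)=\sqrt{2/(\pi x)}\,\cos(x-\nu\pi/2-\pi/4)+O(x^{-3/2}).$$
For $|\xi|\ge1/\ell$, these give
$$\widehat{\phi_\varrho}(\xi)=\frac{\varrho^{(d+1)/2}}{2\pi^2|\xi|^{(d+3)/2}}\Big[\cos\Big(2\pi\varrho|\xi|-\frac{(d+3)\pi}4\Big)+O\Big(\frac1{\ell|\xi|}\Big)\Big].$$
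For large $\ell|\xi|$, the second moment in $\varrho$ is $\asymp\ell^{d+1}|\xi|^{-d-3}$. Integration by parts shows that the squared mean is smaller by a factor $O((\ell|\xi|)^{-2})$. Therefore
$$\operatorname{Var}_\varrho\widehat{\phi_\varrho}(\xi)\gtrsim\ell^{d+1}|\xi|^{-d-3}\qquad(|\xi|\ge C/\ell).$$

For $w\in\mathbb R^U$, put $(Ew)(\xi)=n^{-1/2}\sum_vw_ve^{2\pi i\xi\cdot v}$. This defines an isometry into $L^2([-N/2,N/2]^d)$. Conditioning on $\zeta$, using independence of the radii, and applying Plancherel gives
$$\begin{aligned}
\operatorname{Var}\sum_vw_vg(v)&\ge(2\ell)^{-d}\int_{\mathbb R^d}\operatorname{Var}_\varrho\Big(\sum_vw_v\phi_\varrho(v-z)\Big)dz\\
&=n(2\ell)^{-d}\int_{\mathbb R^d}|Ew|^2\operatorname{Var}_\varrho\widehat{\phi_\varrho}\;d\xi .
\end{aligned}$$

Set $R=(nr)^{1/(2d)}/4\in[\sqrt N/4,N/4]$. By the assumption on $\ell$, the variance bound holds for $|\xi|\ge R$. Let $\mu(\xi)=|\xi|^{-(d+3)/2}$ on $R\le|\xi|\le N/2$, and let $\mu=0$ elsewhere.

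The matrix $H=E^*\mu E$ is real and positive semidefinite, and $\|\mu Ew\|\ge\|Hw\|$. Hence $\operatorname{Cov}(g|_U)\succeq C^{-1}\ell nH^2$. With $\mathcal I=\int\mu$, we have $\operatorname{tr}H=|U|\mathcal I/n$ and $\|H\|\le R^{-(d+3)/2}$. By (T3),
$$T_r(g|_U)\gtrsim\sqrt{\ell n}\,\big(|U|\mathcal I/n-rR^{-(d+3)/2}\big).$$

Polar integration gives $\mathcal I\gtrsim\Lambda\gtrsim R^{(d-3)/2}$. For $d=3$, the integral is $4\pi\log(N/2R)$. Finally,
$$rR^{-(d+3)/2}=4^d\sqrt{r/n}\,R^{(d-3)/2}\lesssim\mathcal I\sqrt{r/n}.$$
This is at most half of $|U|\mathcal I/n$ when $|U|\ge C\sqrt{rn}$. ∎

The next lemma turns a convex function into an exact fixed point on the grid.

**Lemma 11 (Rounding).** Let $f$ be $\gamma$-strongly convex on $\Omega$, with $|f-f_{\hat\beta}|\le\varepsilon/(2C_1)$ on $\mathbb G$. Put $\beta_v=|v|^2/2-f(v)$. Then $(\beta^c,\beta^{cc})\in\mathcal K_\varepsilon$. If $f$ has a subgradient $z^*\in\Omega$ at $v$, then
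$$0\le\beta^{cc}_v-\beta_v\le\frac d{8\gamma N^2}.$$

*Proof.* The $c$-transform is nonexpansive in the sup norm, so the first claim follows from Lemma 1(c). The inequality $\beta^{cc}\ge\beta$ is immediate from the definitions.

Let $u$ be a grid point nearest to $z^*$. For every $v'\in\mathbb G$,
$$(c_{uv'}-\beta_{v'})-(c_{uv}-\beta_v)\ge(z^*-u)\cdot(v'-v)+\frac\gamma2|v'-v|^2\ge-\frac{|z^*-u|^2}{2\gamma}\ge-\frac d{8\gamma N^2}.$$
Minimize over $v'$ and use $\beta_v^{cc}\le c_{uv}-\beta^c_u$. ∎

*Proof of Theorem 6.* Take $\ell=1$, let $\eta$ be a small constant multiple of $\varepsilon$, and set
$$f(z)=(1-\eta)f_{\hat\beta}(z)+\frac\eta4\big(\mathbf 1\cdot z+|z|^2+g(z)\big).$$
This function is $\eta/4$-strongly convex and is within $O(\eta)$ of $f_{\hat\beta}$. Its subgradients at grid points lie in $\Omega$, because $g$ is $1$-Lipschitz.

Lemma 11 gives a random $\theta'\in\mathcal K_\varepsilon$. Its column part is a deterministic vector minus $\eta g/4$, up to a uniform error $O(1/(\varepsilon N^2))$.

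Let $U$ be the set of screened columns of one row, and suppose $|U|\ge C\sqrt{rn}$. Lemma 10, (T2) and (3) yield
$$\frac{\varepsilon\Lambda|U|}{\sqrt n}\lesssim\sqrt{k|U|}+\frac{|U|}{\varepsilon N^2}.$$
We have $\Lambda/\sqrt n\gtrsim N^{-3/2}$. Thus the last term is absorbed by the left side when $\varepsilon\ge CN^{-1/4}$, and then $|U|/n\lesssim k/(\varepsilon\Lambda)^2$. Averaging over rows completes the proof. ∎

### B.6 Proof of Theorem 8: Upper Bounds on the Critical Gap

The bounds $1/\log n$ and $n^{-1/(4d)}$ follow from Theorem 6 with $k=1$ and $h=0$. Below, $A\ge1$ is a large constant on which the implicit constants do not depend.

**Regular instances with $d=3$.** Take $\ell=A\log^{-2}n$ and $f=f_0+g/(2\kappa)$, where $f_0$ approximates $f_{\hat\beta}$. Then $f$ is $1/(2\kappa)$-strongly convex and is within $2\ell^2$ of $f_{\hat\beta}$ on $\mathbb G$. Lemma 11 applies for all $\varepsilon\ge4C_1\ell^2$.

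At a point $v$ at distance at least $\ell$ from $\partial\Omega$, strong convexity gives $\partial_if_0(v)\in[\ell/\kappa,1-\ell/\kappa]$. Since $g$ is $\ell$-Lipschitz, the subgradients of $f$ at $v$ lie in $\Omega$. The rounding error there is $O(N^{-2})$.

Let $U$ consist of the screened columns of this kind in one row. Either $|U|\lesssim\sqrt n$, or Lemma 10 with $r=2$, (T2) and (3) give
$$\sqrt A\,|U|/\sqrt n\lesssim\sqrt{|U|}+|U|N^{-2}.$$
Since $\sqrt n=N^{3/2}$, the last term is negligible. Counting the boundary columns as well, the ratio is $O(1/A+n^{-1/2}+\ell)$. This is less than $\rho$ for large $A$ and $n$. Hence $\varepsilon_{\mathcal K}(\rho)\le4C_1A^2\log^{-4}n$.

**Equal histograms with $d\ge4$.** Here $\hat\theta=0$ and $\hat t$ is diagonal. Let $\theta'=(q,-q)$, where the $q_v=\pm\eta$ have independent uniform signs and $\eta\le N^{-2}/4$.

Off-diagonal costs are at least $N^{-2}/2$, so $\theta'$ is feasible. It is tight on the diagonal, so it is a fixed point. By (2), it lies in $\mathcal K_\varepsilon$ whenever $\varepsilon\ge C\eta^2$.

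For $d\ge5$ and large $n$, take $\eta=A/\sqrt n$. By (3), the screened columns $U$ of any row satisfy $(|U|-2)\eta\lesssim\sqrt{|U|}$. The ratio is therefore $O(A^{-2}+1/n)<\rho$ for all $\varepsilon\ge CA^2/n$.

For $d=4$, take $\eta=1/(4\sqrt n)$ and $\ell^2=\omega/32$. Let $S$ be a maximal family of screened entries $(u,v)$ with $0<|u-v|\le\ell$, in which no grid point is used twice, whether as a row or as a column. The variables $x_p^T\Theta$, $p\in S$, are independent, and $\bar\theta=(1-\omega)\tilde\theta$. Lemmas 3 and 1(b) give
$$(|S|-1)\,\omega\eta\le\sqrt n\,\ell^2+2\|\tilde\theta\|_2\le\sqrt n\,(\ell^2+C\sqrt\varepsilon).$$
Thus $|S|\le n/4$ when $n$ is large and $\varepsilon$ is below a constant $\varepsilon_0$. At least $n/2$ grid points are then unused.

Partition $\Omega$ into $M_0=M_0(\omega)$ cubes of diameter at most $\ell$. By Cauchy–Schwarz, at least $n^2/(4M_0)-n$ ordered pairs of distinct unused points share a cube. By maximality, none of these pairs is screened. The ratio is therefore below $\rho_0:=1-1/(5M_0)$ for $C/n\le\varepsilon\le\varepsilon_0$. Theorem 6 handles $\varepsilon\ge\varepsilon_0$. ∎

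### B.7 Proof of Theorem 8: Construction of the Ellipsoids

The bound $\varepsilon_{\mathcal K}(\rho)\gtrsim1/n$ was proved in B.3. For the remaining bounds, take $\delta$ from (S). Fix a smooth $\chi:\Omega\to[0,1]$ that equals $1$ on $\Omega_\delta$ and vanishes outside $\Omega_{\delta/2}$.

Regard $\mathbb G$ as a discrete torus. In this subsection, $\|\varphi\|^2=\operatorname{avg}\varphi^2$ is the mean square on $\mathbb G$, and $\Delta_\tau\varphi=\varphi(\cdot+\tau)-\varphi$.

Let $\Pi_0$ project onto constants. For $1\le j\le J$, let $\Pi_j$ project onto the integer frequencies with $2^{j-2}<|\xi|_\infty\le2^{j-1}$. Counting frequencies gives
$$\|\Pi_j\varphi\|_\infty\lesssim2^{jd/2}\|\Pi_j\varphi\|.\tag{6}$$

**Lemma 12 (Decay for Semiconcave Functions).** Let $q$ be bounded by $C$ and $C$-Lipschitz on $\Omega$, with $q-C|z|^2$ concave. Put $\varphi=\chi q$ and $B=N\max_i\operatorname{avg}|\Delta_{e_i/N}\varphi|$. Then
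$$\|\Pi_j\varphi\|\lesssim\sqrt B\,2^{-3j/2}\qquad(1\le j\le J).$$

*Proof.* We use a one-sided difference argument familiar from scalar conservation laws. The product rule gives $\partial_{ii}\varphi\le C$ in distributions, also after periodic extension. Put $\tau=2^{-j}e_i$, $w=\Delta_\tau\varphi$ and $w'=w(\cdot+\tau)$. Then $w'-w\le C4^{-j}$ and $\operatorname{avg}|w|\le B2^{-j}$.

The increasing function $\Phi(x)=x|x|$ satisfies
$$\tfrac12(w'-w)^2\le|\Phi(w')-\Phi(w)|\le|w'-w|\,(|w|+|w'|).$$
Since $\Phi(w')-\Phi(w)$ has mean zero,
$$\|\Delta_\tau^2\varphi\|^2\le4\operatorname{avg}\big(\Phi(w')-\Phi(w)\big)_+\lesssim4^{-j}\operatorname{avg}|w|\le B\,8^{-j}.$$
Each frequency in shell $j$ has a coordinate $i$ with $2^{-j}|\xi_i|\in(1/4,1/2]$. For this $i$, the multiplier of $\Delta^2_\tau$ has modulus $4\sin^2(\pi2^{-j}\xi_i)\ge2$. Sum over $i$ and apply Parseval. ∎

**From frequency bounds to an ellipsoid.** Suppose that numbers $\eta_j>0$ satisfy
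$$\|\Pi_j\chi(\alpha-\hat\alpha)\|,\ \|\Pi_j\chi(\beta-\hat\beta)\|\le\eta_j\qquad(\theta\in\mathcal K_\varepsilon,\ 0\le j\le J).\tag{7}$$
Define
$$W=\sum_j2^{jd/2}\eta_j,\qquad\mathcal Q(q)=\frac1W\sum_j\frac{2^{jd/2}}{\eta_j}\|\Pi_j\chi q\|^2,\qquad\|\theta\|_{\mathcal E}^2=\mathcal Q(\alpha)+\mathcal Q(\beta)+\frac{\|\theta\|_2^2}{n\varepsilon}.$$
By (7) and Lemma 1(b), $\|\theta-\hat\theta\|_{\mathcal E}\le C_2$ on $\mathcal K_\varepsilon$ for a constant $C_2$. For any $\tilde\theta\in\mathcal K_\varepsilon$, the ellipsoid $\|\theta-\tilde\theta\|_{\mathcal E}\le2C_2$ therefore contains $\mathcal K_\varepsilon$.

By (6) and Cauchy–Schwarz, $\|\chi q\|_\infty\lesssim W\sqrt{\mathcal Q(q)}$. Thus this ellipsoid satisfies (S) as soon as $W$ is a small constant. It remains to establish (7), and by symmetry we treat only $\beta$.

**The case $d\le2$.** Apply Lemma 12, with $B\lesssim1$, to $|z|^2/2-f_\beta$ and to $|z|^2/2-f_{\hat\beta}$. Together with Lemma 1(b), this gives (7) with
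$$\eta_j=C\min\big(\sqrt\varepsilon,\,2^{-3j/2}\big).$$
Then $W\lesssim\varepsilon^{(3-d)/6}$, so a small constant $\varepsilon$ suffices.

**Regular instances with $d=3$.** Let $\varepsilon$ be a small constant times $\log^{-4}n$. For large $n$, we have $\varepsilon\ge\log^{-5}n$. Put $q=f_0-f_\beta$, which equals $\beta-\hat\beta+O(\varepsilon)$ on $\mathbb G$. We show that Lemma 12 applies with $B\lesssim\sqrt\varepsilon$.

Choose a multiple $\ell$ of $1/N$ in $[\sqrt\varepsilon,2\sqrt\varepsilon]$, and let $\tau=\pm\ell e_i$. Suppose $v\pm\tau\in\mathbb G$, without wrapping around, and $\hat t_{uv}>0$. Then $\hat s_{uv}=0$, and regularity gives
$$\hat s_{u,v+\tau}\le\hat s_{u,v+\tau}+\hat s_{u,v-\tau}-2\hat s_{uv}=f_{\hat\beta}(v+\tau)+f_{\hat\beta}(v-\tau)-2f_{\hat\beta}(v)\lesssim\varepsilon.$$
Since $\theta$ is feasible,
$$\Delta_\tau(\beta-\hat\beta)(v)=\hat s_{u,v+\tau}+s_{uv}(\theta)-s_{u,v+\tau}(\theta)\le s_{uv}(\theta)+C\varepsilon .$$
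Take positive parts, multiply by $\hat t_{uv}$, and sum. Lemma 1(a) and (b) give
$$\frac1n\sum_{v:\,v\pm\tau\in\mathbb G}\big(\Delta_\tau q(v)\big)_+\lesssim\varepsilon.\tag{8}$$

The function $q-\kappa|z|^2/2$ is concave. Comparing its difference quotients shows that, for $v\in\Omega_{\delta/2}$,
$$N|\Delta_{e_i/N}q(v)|\le\frac{\big(q(v)-q(v+\ell e_i)\big)_++\big(q(v)-q(v-\ell e_i)\big)_+}{\ell}+\kappa\ell .$$
For large $n$ we have $2\ell<\delta/2$, so (8) bounds the sum of the right side over these $v$ by $O(n\sqrt\varepsilon)$. Also, $\operatorname{avg}|q|\lesssim\sqrt\varepsilon$ by Lemma 1(b). The discrete product rule now gives $B\lesssim\sqrt\varepsilon$.

Apply Lemma 12 to both $\theta$ and $\hat\theta$ and subtract. Use Lemma 1(b) for $j=0$. This proves (7) with $\eta_j=C\varepsilon^{1/4}2^{-3j/2}$. Hence
$$W\lesssim\varepsilon^{1/4}\log n,$$
which is small by the choice of $\varepsilon$. ∎

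### B.8 Proof of Proposition 9

(a) By (2), the fixed point $\hat\theta+\eta(\mathbf 1,-\mathbf 1)$ lies in $\mathcal K_\varepsilon$ for $\eta=\sqrt\varepsilon/C$. The ellipsoid thus contains two points that differ by $\omega\eta(\mathbf 1,-\mathbf 1)$. Its semi-axes $w_i$ must satisfy $\sum_iw_i^{-2}\lesssim1/\varepsilon$. Screening $(u,v)$ requires $w_u,w_v<s_{uv}(\tilde\theta)\lesssim1$. Only $O(1/\varepsilon)$ indices have semi-axes this small.

(b) This is standard Lipschitz interpolation. For $\theta\in\mathcal K_\varepsilon$, the function $\beta-\hat\beta$ is bounded and Lipschitz. If its maximum modulus is $w$, then its modulus is at least $w/2$ at $\gtrsim nw^d$ grid points. Lemma 1(b) gives $w^{d+2}\lesssim\varepsilon$. The same holds for $\alpha$, and (S) completes the proof. ∎

## C Discussion and Perspectives

### C.1 Where the Gap-Ellipse Helps

Our constants depend on the mass ratio and on $\lambda$. When the masses span many orders of magnitude, an axis-parallel ellipse can be much smaller than a ball. The gains measured in [1] are therefore consistent with Theorem 4, which concerns the dependence on $n$ with these parameters fixed.

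### C.2 Limitations and Shortcomings

The results describe the gap at which screening becomes effective. They are not running-time bounds, and they do not cover non-admissible regions, such as those obtained by solving the problem more accurately.

Cuts that depend on the entry are treated only for CTP, with $\mathcal L_\varepsilon$ and $d\ge3$. The exact order of $\varepsilon_{\mathcal K}$ remains open for irregular instances with $d=3$, for general histograms with $d\ge4$, and for target fractions below $\rho_0$ when $d=4$.
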